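# Zero-Sum Games between Large-Population Teams over Long Horizons: Generic Long-Run Values under Controllable Coupled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-sum mean-field team games whose horizon $T$ grows with the team size $N$. The known finite-horizon approximation bound is exponential in $T$, so it is void beyond $T$ of order $\log N$. We assume time-invariant Lipschitz dynamics in which agents can reach every state and each team can steer its mean field in every direction. The coupling may be arbitrarily strong.

Fix a full-support initial condition. For almost every pair of action-error rates, we prove that the coordinator game has a long-run max-min value. When joint states are observed, the finite-population max-min value per step is within $O(T^{-1/(d+1)}+\sqrt{\log T/N})$ of it, where $d$ is the dimension of the mean-field space. Stationary identical policies attain this guarantee.

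Under mean-field sharing with recall, the limit is the same when $1\ll T\ll N/\log N$. For positive kernels and superpolynomial, subexponential horizons, the average-reward limit is instead the value of a new coordinator game with rare feints. These conclusions hold for almost every pairwise-coupled game with enough actions. Examples show that the term $\sqrt{\log T/N}$ is sharp and that exceptional games exist.

## 1 Introduction

Large teams that compete for territory or market share usually do so for a long time. Guan, Afshari and Tsiotras [2023] modeled such contests as zero-sum mean-field team games (ZS-MFTGs). They replace the teams by two coordinators who select the next mean fields from reachable sets, and they bound the resulting loss by $C_T/\sqrt N$. Their constant $C_T$ grows exponentially with the horizon, and they leave the infinite-horizon problem open.

A long-horizon theory faces two obstacles.

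1. Coupled dynamics can amplify noise. A fluctuation of size $N^{-1/2}$ can become macroscopic in $\log N$ steps and change the outcome permanently.
2. There may be nothing to converge to. The coordinator game has a continuum of states, and its average value can oscillate forever.

Both phenomena occur in this model (Section 6). We show that both are exceptional when the teams can steer their mean fields.

### 1.1 Main Contributions

We work under Lipschitz, connectivity and controllability assumptions (Assumptions 1–3), with a fixed initial condition. We require no contraction, monotonicity or convexity. Each team has an *error rate*, the probability that an agent's action is replaced by a uniformly random one.

For almost every pair of error rates, three coordinator games have long-run values: the lower value $\underline v$, the mixed value $v^{\rm mix}$, and a *feint value* $v^{\rm feint}$. These values can be distinct. The finite-population values, taken over all non-identical and history-dependent strategies, converge as follows (Theorems 2 and 3).

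| Finite-population game | Horizon | Limit |
|---|---|---|
| Independent agents, joint states observed | $T\to\infty$, $\log T\ll N$ | $\underline v$ |
| Secret common randomness in each team | $T\to\infty$, $\log T\ll N$ | $v^{\rm mix}$ |
| Independent agents, mean-field sharing | $1\ll T\ll N/\log N$ | $\underline v$ |
| The same, with positive kernels and average reward | $\log N\ll\log T\ll N$ | $v^{\rm feint}$ |

In the first setting the error is $O(T^{-1/(d+1)}+\sqrt{\log T/N})$, and the second term cannot be improved. In the first two settings, the distance to the coordinator value of the same horizon is $O(\sqrt{\log(NT)/N})$ on average over error rates, for every $T$ (Theorem 1).

Error rates serve only as coordinates on the space of games. Without them, Theorems 2 and 3 hold for almost every pairwise-coupled game with enough actions (Corollary 1). Four actions per team suffice when the state spaces have equal size.

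The main idea is that a slightly smaller error rate enlarges a reachable set in every direction. The extra room absorbs sampling noise and discretization error at each step, so neither accumulates. The price is a small change of parameter. Values are monotone in that parameter, so the price is almost always small.

### 1.2 Related Work

**Mean-field team games.** The model and the reachability viewpoint are due to Guan et al. [2023], who allow time-varying kernels and need no controllability. Other finite-horizon approximation results appear in Subramanian et al. [2023], Sanjari et al. [2024] and Jeloka et al. [2025]. Lambrecht and Laurière [2025] study equilibria of the limiting model with team-level randomness.

**Infinite-horizon mean-field control.** For a single team, Motte and Pham [2023] give rates at a fixed discount factor. Bäuerle [2023] and Bayraktar and Kara [2024] treat average rewards under additional structural or mixing conditions. We know of no earlier approximation theorem for competing teams with unrestricted coupling strength that covers all subexponential horizons.

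**Long-run values.** Finite stochastic games have uniform values [Bewley and Kohlberg, 1976; Mertens and Neyman, 1981]. With compact action or state spaces, the limit can fail to exist [Vigeral, 2013; Ziliotto, 2016]. It can fail even for an uncontrolled quadratic map of a simplex [Zakharevich, 1978]. Positive results typically use nonexpansiveness [Renault, 2011].

**Ideas used from other areas.** Colonius and Kliemann [2000] vary the range of a single controller to obtain statements valid for all but countably many parameters. Enclosing a finite abstraction between perturbed systems is an idea from symbolic control [Tabuada, 2009; Liu, 2017]. We combine these two ideas in a game. Entropy bounds on secret correlation are in the spirit of Gossner and Tomala [2007]. The use of anonymity to create a key is due to Alpern and Schneider [1983].

### 1.3 Road Map

Section 2 formulates the problem, and Section 3 gives one-step estimates. Section 4 introduces the coordinator games and their finite approximations. Section 5 contains the main results, and Section 6 the examples. Three longer proofs are in the appendices.

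### 1.4 Notations

$\mathcal P(E)$ is the set of probability vectors on $E$, and $\|\cdot\|$ is the maximum norm. A pair of mean fields is $z=(\mu,\nu)\in\mathcal Z=\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$, and $d=|\mathcal X|+|\mathcal Y|-2$. We write $A\ll B$ for $A/B\to0$. Positive constants $c,C$ may change from line to line. They depend only on the game and on the number $\tau$ fixed in Section 4.2.

## 2 Problem Formulation

The Blue team has $N_1$ agents, with finite state and action sets $\mathcal X,\mathcal U$. The Red team has $N_2$ agents, with finite sets $\mathcal Y,\mathcal V$. Each state set has at least two elements. The ratio $N_1/N_2$ is fixed, and $N=\min\{N_1,N_2\}\ge2$.

The empirical distributions (EDs) at time $t$ are $Z_t=(\mathcal M_t,\mathcal N_t)$. Initial states are deterministic, and $\|Z_0-z_0\|\le N^{-1/2}$ for a fixed $z_0=(\mu_0,\nu_0)$.

### 2.1 Dynamics

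Let $f(\cdot|x,u,z)$ and $g(\cdot|y,v,z)$ be time-invariant transition kernels. Let $\bar f(\cdot|x,z)$ and $\bar g(\cdot|y,z)$ be their uniform averages over actions. For error rates $\theta=(a,b)\in(0,1)^2$, put
$$f_a=(1-a)f+a\bar f,\qquad g_b=(1-b)g+b\bar g .$$
Given the past and all current actions, the agents move independently according to $f_a$ and $g_b$, evaluated at $Z_t$. We write
$$\theta^{\epsilon}=(a-\epsilon,\;b+\epsilon),$$
so that $\epsilon>0$ favors Blue.

The following assumptions are in force throughout, except in Corollary 1, where they are verified.

**Assumption 1 (continuity).** The kernels, and the reward $r:\mathcal Z\to[-R,R]$, are Lipschitz in $z$.

**Assumption 2 (connectivity).** There is a nonnegative matrix $Q$, some power of which is strictly positive, such that $\bar f(x'|x,z)\ge Q(x,x')$ for all $x,x',z$. The vector $\mu_0$ has full support. The analogous conditions hold for Red.

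**Assumption 3 (controllability).** For each $z$, the vectors $f(\cdot|x,u,z)-f(\cdot|x,u',z)$, over all $x,u,u'$, span $\{e\in\mathbb R^{\mathcal X}:\sum_xe(x)=0\}$. The analogous condition holds for Red.

Assumption 2 concerns individual agents. It allows the mean fields to have several attractors and to pass points of no return.

### 2.2 Reward Structure

Blue maximizes, and Red minimizes, $\mathbb E\sum_{t\ge0}\alpha_t r(Z_t)$. For an integer $T\ge2$ we allow two evaluations:
$$\text{average: }\ \alpha_t=\tfrac1T\mathbf 1_{t<T},\qquad\qquad \text{discounted: }\ \alpha_t=\tfrac1T\big(1-\tfrac1T\big)^t .$$
In both cases the weights are nonincreasing and sum to one, with $\alpha_0=1/T$ and $\sum_t t\alpha_t\le T$. Statements apply to both unless we say otherwise.

### 2.3 Information Structure and Optimization Problem

Agents have perfect recall and may use different strategies. We consider three settings.

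- **Full monitoring.** Every agent sees all states so far and all past actions. Agents randomize independently. The max-min value is $\underline J^N_T(\theta)$.
- **Mean-field sharing.** Each agent sees its own states and actions and all EDs so far. Agents randomize independently. The max-min value is $J^{N,\rm mf}_T(\theta)$.
- **Correlated teams.** This is mean-field sharing in which each team also has a random source hidden from its opponent. The value $J^{N,\rm mix}_T(\theta)$ exists by the minimax theorem, after truncation in the discounted case.

Guan et al. [2023] use Markov strategies. Their backward induction lets Red's reply depend on the joint state, which corresponds to full monitoring. We do not use their approximation theorem.

A *stationary identical policy* is a single rule $\phi(u|x,z)$ used by all Blue agents at all times. It is admissible in every setting.

### 2.4 Examples

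Suppose that agents on a connected graph can stay in place or attempt to move to a neighbor. Let each attempt succeed with a probability that is any positive Lipschitz function of $z$. These kernels satisfy Assumptions 1–3.

So do the kernels of Numerical Example 1 in Guan et al. [2023]. They are positive, and the action at a node matters in proportion to the team's numerical advantage there. Blue's two advantages sum to $0.2$, so they never vanish together.

## 3 Mean-Field Approximation

A local policy $\pi(u|x)$ gives the transition matrix $F_a(z,\pi)_{xx'}=\sum_u\pi(u|x)f_a(x'|x,u,z)$. Blue's reachable set is
$$\mathcal R_a(z)=\{\mu F_a(z,\pi):\pi\text{ a local policy}\}.$$
Red's reachable set $\mathcal S_b(z)$ is defined in the same way. Both are compact and convex. They shrink as the error rate grows, because an agent can imitate a larger error rate.

**Lemma 1.** *Condition on the entire past and on Blue's actions at time $t$. The conditional mean of $\mathcal M_{t+1}$ lies in $\mathcal R_a(Z_t)$, and $\mathcal M_{t+1}$ is at distance at least $\delta$ from it with probability at most $2|\mathcal X|e^{-2N\delta^2}$. If the agents choose their actions independently given the past, the same holds without conditioning on the actions. The analogous statements hold for Red.*

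*Proof.* Let $\pi(\cdot|x)$ be the average action law of the agents at $x$, as in Guan et al. [2023, Lemma 3]. The conditional mean is $\mathcal M_tF_a(Z_t,\pi)$. The next states are conditionally independent, so Hoeffding's inequality applies to each coordinate. ∎

Under mean-field sharing, Red must forecast Blue's next ED from less information.

**Lemma 2.** *Under mean-field sharing, let the Blue agents randomize independently. Red may be correlated. Put $\bar\mu_t=\mathbb E[\mathcal M_t\,|\,Z_0,\dots,Z_{t-1}]$. Then $\bar\mu_t\in\mathcal R_a(Z_{t-1})$, and for every $n$,*
$$\sum_{t=1}^n\mathbb E\|\mathcal M_t-\bar\mu_t\|^2\le \frac{Cn\log N}{N}.$$

*Proof.* See Appendix A. ∎

## 4 Zero-Sum Games Between Coordinators

### 4.1 Value Functions

The coordinator game starts at $z_0$. At state $z_t$, Blue selects $\mu_{t+1}\in\mathcal R_a(z_t)$ and Red selects $\nu_{t+1}\in\mathcal S_b(z_t)$. We refer to this game as the case $N=\infty$ and use three versions of it.

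- In the **sequential game**, Blue selects first at each step. Its value $\underline J^\infty_T$ is the lower coordinator value of Guan et al. [2023], normalized per step.
- In the **mixed game**, the selections are simultaneous and may be random. Its value is $J^{\infty,\rm mix}_T$.
- In the **feint game**, Blue first announces a point of $\mathcal R_a(z_t)$. The coordinators then move simultaneously and may randomize. Blue either keeps its word or *feints*, selecting any reachable point. Feints are forbidden in the first $\lceil\log T\rceil$ steps, and each later feint subtracts $\lceil\log T\rceil$ from that step's reward. Its value under the average evaluation is $J^{\infty,\rm feint}_T$.

Using the average evaluation, define
$$\underline v(\theta)=\liminf_{T\to\infty}\underline J^\infty_T(\theta),$$
and define $v^{\rm mix}$ and $v^{\rm feint}$ likewise.

**Definition 1.** The pair $\theta$ is *regular* if $v(\theta^\epsilon)-v(\theta^{-\epsilon})\to0$ as $\epsilon\downarrow0$, for each of these three functions $v$. It is *tame* if these differences are $O(\epsilon)$.

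**Lemma 3.** *Each line $a+b=\text{const}$ contains at most countably many pairs that are not regular. Almost every pair is tame.*

*Proof.* Increasing $\epsilon$ enlarges Blue's reachable sets and shrinks Red's. Hence each coordinator value, and each $v(\theta^\epsilon)$, is nondecreasing in $\epsilon$. A monotone function has countably many discontinuities and is differentiable almost everywhere.

Finite-horizon values are computed by backward induction over compact sets of local policies. They are therefore jointly continuous in the kernels and $\theta$, so each $v$ is Borel. Tameness can be tested along $\epsilon=2^{-j}$, so it is a Borel condition. Fubini's theorem completes the proof. ∎

### 4.2 Reachable Sets

Fix $\tau\in(0,1/2)$ and let $0<\epsilon\le\tau/6$. In Sections 4.2–5.1, all error rates, including shifted ones, lie in $[\tau/2,1-\tau/2]$.

**Lemma 4.** *There are a set $D=D_{\mathcal X}\times D_{\mathcal Y}$ containing $z_0$ and a constant $c_0>0$, both independent of $\epsilon$ and $\theta$, with the following properties. Put $\delta=c_0\epsilon$. If $s\in D$, $z\in\mathcal Z$ and $\|z-s\|\le3\delta$, then:*

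1. *$\mathcal R_{a+\epsilon}(z)\subseteq\mathcal R_a(s)\subseteq D_{\mathcal X}$;*
2. *every probability vector within $4\delta$ of $\mathcal R_a(s)$ belongs to $\mathcal R_{a-\epsilon}(z)$.*

*The same holds for Red.*

*Proof.* Let $D_{\mathcal X}$ consist of all products $\mu_0F_1\cdots F_t$ with $t\ge0$, where the $F_j$ are stochastic matrices satisfying $F_j\ge\tau Q/2$ entrywise. Every $F_a(z,\pi)$ is such a matrix, so $\mathcal R_a(s)\subseteq D_{\mathcal X}$.

The entries of vectors in $D_{\mathcal X}$ are bounded below. Indeed, suppose $Q^n>0$. For $t\ge n$, the last $n$ factors give the bound $(\tau/2)^n\min Q^n$. For $t<n$, the product dominates the positive vector $\mu_0(\tau Q/2)^t$.

Let $\Xi=\{\xi\in\mathbb R^{\mathcal X}:\sum_x\xi(x)=0,\ \|\xi\|_1=1\}$. Inclusions between compact convex subsets of $\mathcal P(\mathcal X)$ can be tested by support functions on $\Xi$. The support function of $\mathcal R_a(z)$ is
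$$h_a(z,\xi)=\sum_x\mu(x)\Big[\langle\bar f(\cdot|x,z),\xi\rangle+(1-a)k_x(z,\xi)\Big],$$
where
$$k_x(z,\xi)=\max_u\big\langle f(\cdot|x,u,z)-\bar f(\cdot|x,z),\,\xi\big\rangle\ge0. \tag{1}$$

If every $k_x(z,\xi)$ vanished, $\xi$ would be orthogonal to all the differences in Assumption 3, and hence to itself. By compactness, $\sum_xk_x$ is bounded below on $\mathcal Z\times\Xi$. Thus $\sum_x\mu(x)k_x\ge\kappa$ on $D\times\Xi$, for some $\kappa>0$.

The function $h_a$ is $L$-Lipschitz in $z$, uniformly in $a$ and $\xi$. Choose $c_0\le\kappa/(3L+4)$, for both teams. Then
$$h_{a+\epsilon}(z,\xi)\le h_a(s,\xi)-\kappa\epsilon+3L\delta\le h_a(s,\xi),$$
$$h_{a-\epsilon}(z,\xi)\ge h_a(s,\xi)+\kappa\epsilon-3L\delta\ge h_a(s,\xi)+4\delta .$$
These inequalities give the two claims. ∎

### 4.3 Finite Coordinator Games

Let $G_{\mathcal X}$ be a maximal subset of $D_{\mathcal X}$ that contains $\mu_0$ and has pairwise distances at least $2\delta$. Define $G_{\mathcal Y}$ likewise, and put $G=G_{\mathcal X}\times G_{\mathcal Y}$. Then $|G|\le C\epsilon^{-d}$.

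Write $[\cdot]$ for the nearest grid point, taken separately for the two teams, with ties broken in a fixed order. For $p\in G_{\mathcal X}$,
$$\|[\mu]-\mu\|\le2\delta+\operatorname{dist}(\mu,D_{\mathcal X}),\qquad\quad \|\mu-p\|<\delta\ \Rightarrow\ [\mu]=p. \tag{2}$$

**Definition 2.** The game $\Gamma_\epsilon(\theta)$ has state set $G$, initial state $z_0$ and reward $r$. At $s\in G$, Blue's legal moves are the points $p\in G_{\mathcal X}$ within $4\delta$ of $\mathcal R_a(s)$. Red's legal moves are the points $q\in G_{\mathcal Y}$ within $4\delta$ of $\mathcal S_b(s)$. The next state is $(p,q)$.

Legal moves exist by Lemma 4 and (2). This game also has a sequential and a mixed version. A strategy is *positional* if it is pure and depends only on the current state and, for Red in the sequential version, on Blue's current move.

**Lemma 5.** *For each version there are numbers $\hat v_\epsilon(\theta)$ and $K$, and one strategy for each player, that guarantee $\hat v_\epsilon(\theta)$ up to $\epsilon+K/T$ for every $T$. In the sequential version, the strategies are positional and $K\le C\epsilon^{-d}$.*

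*Proof.* It suffices to guarantee $\mathbb E\sum_{t<n}r(s_t)\ge n(\hat v_\epsilon-\epsilon)-K$ for all $n$, and the symmetric inequality for Red. The claim then follows by summation by parts, because
$$\sum_{n\ge1}n(\alpha_{n-1}-\alpha_n)=1,\qquad \sum_{n\ge1}(\alpha_{n-1}-\alpha_n)=1/T .$$

Mertens and Neyman [1981] prove that a finite stochastic game has a *uniform value*: for each $\epsilon>0$, each player has one strategy guaranteeing that value up to $\epsilon$ in expected average reward for all sufficiently long horizons. This settles the mixed version.

The sequential version is a finite mean-payoff game, in which both players have optimal positional strategies [Ehrenfeucht and Mycielski, 1979]. Under Blue's strategy, every reachable cycle has mean reward at least the value, since Red could repeat it forever. Removing cycles from a finite play leaves at most $|G|$ steps, as in Zwick and Paterson [1996]. So $K=2R|G|$ works. The argument for Red is the same. ∎

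## 5 Main Results

### 5.1 Approximation Error

For $N\le\infty$, put
$$\Delta=C\epsilon+CTe^{-cN\epsilon^2},$$
where the second term is zero if $N=\infty$.

**Proposition 1.**

*(a) Each pure or randomized Blue strategy in $\Gamma_\epsilon(\theta)$ induces a team strategy at rates $\theta^\epsilon$ whose guarantee is smaller by at most $\Delta$. This holds even against a centralized Red team with full monitoring. The induced strategy uses only the EDs and the secret draws, if any, of the original strategy. Its construction does not depend on $N$ or $T$, and a positional strategy induces a stationary identical policy. The symmetric statement holds for Red, in the mixed version, at rates $\theta^{-\epsilon}$.*

*(b) Suppose that a pure Red strategy in the sequential version holds the payoff to $\gamma$. At rates $\theta^{-\epsilon}$, every independently randomizing Blue team can be held to $\gamma+\Delta$ under full monitoring. So can Blue in the sequential coordinator game. Under mean-field sharing, the bound is $\gamma+\Delta+CT\log N/(N\epsilon^2)$.*

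*Proof.* We may assume $N^{-1/2}<\delta$, since otherwise $\Delta\ge2R$ for suitable $C$. Then $[Z_0]=z_0$.

(a) At time $t$, Blue feeds $[Z_0],\dots,[Z_t]$ to the given strategy and obtains a move $p_t$. All agents use a local policy $\pi$ with $\mathcal M_tF_{a-\epsilon}(Z_t,\pi)=p_t$. If the history is illegal or no such $\pi$ exists, they act uniformly at random.

Let $\bar\nu_{t+1}$ be the mean of $\mathcal N_{t+1}$ given the past and Red's actions. Say that step $t$ *fails* if
$$\|\mathcal M_{t+1}-p_t\|\ge\delta\quad\text{or}\quad\|\mathcal N_{t+1}-\bar\nu_{t+1}\|\ge\delta .$$
We claim that until the first failure, $s_t=[Z_t]$ is a legal play and
$$\|Z_t-s_t\|\le3\delta. \tag{3}$$

Suppose this holds at time $t$. By Lemma 4, $p_t$ is reachable from $Z_t$, and
$$\bar\nu_{t+1}\in\mathcal S_{b+\epsilon}(Z_t)\subseteq\mathcal S_b(s_t)\subseteq D_{\mathcal Y}.$$
By Lemma 1, step $t$ fails with probability at most $Ce^{-2N\delta^2}$. If it does not fail, (2) gives $[\mathcal M_{t+1}]=p_t$. It also shows that $q_t=[\mathcal N_{t+1}]$ is within $3\delta$ of $\mathcal N_{t+1}$, and hence within $4\delta$ of $\mathcal S_b(s_t)$. So $q_t$ is legal and (3) holds at time $t+1$.

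Now define a *shadow play* of $\Gamma_\epsilon(\theta)$, in which Blue follows the given strategy throughout. Red plays $q_t$ if it is legal and no earlier step has failed, and otherwise plays a fixed legal move. Red's move is conditionally independent of Blue's current draw, so the shadow play earns at least the original guarantee. By (3), the two expected payoffs differ by at most
$$C\delta+2R\sum_t\alpha_t\,t\,Ce^{-2N\delta^2}\le\Delta .$$

(b) Red maintains a shadow state $s_t$, starting from $z_0$. It computes the conditional mean $\bar\mu_{t+1}$ of Blue's next ED given the public history. This mean involves Red's policies only before time $t$, so the reply can be defined recursively. For $N=\infty$, it is Blue's actual move.

If (3) holds, then $\bar\mu_{t+1}\in\mathcal R_{a+\epsilon}(Z_t)\subseteq\mathcal R_a(s_t)$. Hence $p_t=[\bar\mu_{t+1}]$ is legal and lies within $2\delta$ of $\bar\mu_{t+1}$. Let $q_t$ be Red's answer to $p_t$ in the finite game. By Lemma 4, $q_t\in\mathcal S_{b-\epsilon}(Z_t)$. Red aims at $q_t$ with a common local policy and sets $s_{t+1}=(p_t,q_t)$.

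Then (3) persists unless $\|\mathcal M_{t+1}-\bar\mu_{t+1}\|\ge\delta$ or $\|\mathcal N_{t+1}-q_t\|\ge\delta$. After such a failure, we continue the shadow play with arbitrary legal Blue moves. Under full monitoring, Lemma 1 bounds both failure probabilities, and we conclude as in (a). Under mean-field sharing, Lemma 2 and Markov's inequality bound the probability of a forecasting failure by time $t$ by $Ct\log N/(N\delta^2)$. This gives the extra term. ∎

### 5.2 Performance Guarantees

In the next two theorems, $(J,v)$ stands for either $(\underline J,\underline v)$ or $(J^{\rm mix},v^{\rm mix})$.

**Theorem 1 (every horizon).** *Under Assumptions 1–3, for all $\theta\in[\tau,1-\tau]^2$, $0<\epsilon\le\tau/6$, $N$ and $T$,*
$$J_T^\infty(\theta^{-2\epsilon})-2\Delta\ \le\ J^N_T(\theta)\ \le\ J^\infty_T(\theta^{2\epsilon})+2\Delta .$$
*Consequently,*
$$\int_{[\tau,1-\tau]^2}\big|J^N_T(\theta)-J^\infty_T(\theta)\big|\,d\theta\ \le\ C\sqrt{\frac{\log(NT)}{N}} .$$

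*Proof.* Let $\hat J$ be the value of $\Gamma_\epsilon(\theta^{-\epsilon})$ for the given evaluation. Transferring Blue's optimal strategy to the finite population gives $J^N_T(\theta)\ge\hat J-\Delta$. Transferring Red's to the coordinator game gives $J_T^\infty(\theta^{-2\epsilon})\le\hat J+\Delta$. This proves the lower bound. The upper bound follows in the same way from $\Gamma_\epsilon(\theta^\epsilon)$.

By monotonicity, the integrand is at most $J^\infty_T(\theta^{2\epsilon})-J^\infty_T(\theta^{-2\epsilon})+2\Delta$. The first two terms integrate one bounded function over two squares whose symmetric difference has area $O(\epsilon)$. Take $\epsilon=\sqrt{\log(NT)/(cN)}$. If this exceeds $\tau/6$, the claim is trivial. ∎

**Theorem 2 (long-run values).** *Let Assumptions 1–3 hold.*

*(a) Let $\theta$ be regular and $\eta>0$. There are $T_\eta$ and $c_\eta>0$ such that, for all $N\le\infty$,*
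$$|J^N_T(\theta)-v(\theta)|\le\eta\qquad\text{whenever}\quad T_\eta\le T\le e^{c_\eta N}.$$
*In particular, $J_T^\infty(\theta)\to v(\theta)$ under both evaluations. A single Blue strategy guarantees $v(\theta)-\eta$ throughout this range. For the lower value, it is a stationary identical policy.*

*(b) Let $\theta$ be tame, as almost every $\theta$ is. There is $C_\theta$ such that, for all $N\le\infty$ and $T\ge2$,*
$$\big|\underline J^N_T(\theta)-\underline v(\theta)\big|\le C_\theta\left(T^{-1/(d+1)}+\sqrt{\frac{\log T}{N}}\right).$$
*For each $N$ and $T$, a stationary identical policy guarantees $\underline v(\theta)$ up to the same error.*

*Proof.* Choose $\tau$ with $\theta\in[\tau,1-\tau]^2$. Transfer the strategies of Lemma 5 to the coordinator game and let $T\to\infty$. This gives
$$\hat v_\epsilon(\theta^{-\epsilon})\ge v(\theta^{-2\epsilon})-C\epsilon,\qquad \hat v_\epsilon(\theta^{\epsilon})\le v(\theta^{2\epsilon})+C\epsilon .$$
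Next transfer Blue's strategy in $\Gamma_\epsilon(\theta^{-\epsilon})$, and Red's in $\Gamma_\epsilon(\theta^{\epsilon})$, to the game at rates $\theta$. For all $N\le\infty$ we obtain
$$|J_T^N(\theta)-v(\theta)|\le v(\theta^{2\epsilon})-v(\theta^{-2\epsilon})+C\epsilon+\frac KT+CTe^{-cN\epsilon^2}. \tag{4}$$
Blue's transferred strategy attains the lower bound in (4), and for fixed $\epsilon$ it does not depend on $N$ or $T$.

For (a), fix $\epsilon$ so that the terms of (4) not involving $T$ total at most $\eta/2$. Put $c_\eta=c\epsilon^2/2$. For $T\le e^{c_\eta N}$, the remaining terms total at most $(K+C)/T$.

For (b), take $\epsilon=T^{-1/(d+1)}+\sqrt{2\log T/(cN)}$. We may assume $\epsilon\le\tau/6$. The first difference in (4) is $O(\epsilon)$ by tameness. Also $K/T\le C\epsilon^{-d}/T\le C\epsilon$, and the last term is at most $C/T$. ∎

**Remark 1.** The policy is computed from a finite game in which Blue's agents are slightly less reliable, and Red's slightly more reliable, than they really are. Exchanging the teams gives the corresponding results for the min-max value.

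### 5.3 Mean-Field Sharing

If Red sees only the EDs, Blue's agents can slowly exploit their anonymity to agree on secrets. Lemma 2 shows that they can surprise Red on only a vanishing fraction of the steps. Rare surprises can nevertheless have permanent effects.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\theta$ be regular, and let $N,T\to\infty$.*

*(a) If $T\ll N/\log N$, then $J_T^{N,\rm mf}(\theta)\to\underline v(\theta)$.*

*(b) Suppose that Blue's matrix $Q$ is strictly positive, and use the average evaluation. If $\log N\ll\log T\ll N$, then both $J^{N,\rm mf}_T(\theta)$ and $J^{\infty,\rm feint}_T(\theta)$ converge to $v^{\rm feint}(\theta)$.*

*Proof.* By Proposition 1, inequality (4) holds for $J^{N,\rm mf}_T$ and $\underline v$ with the additional term $CT\log N/(N\epsilon^2)$. Let $N,T\to\infty$ and then $\epsilon\to0$ to obtain (a). Part (b) is proved in Appendix B. ∎

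### 5.4 Generic Pairwise-Coupled Games

Fix $\rho\in(0,1)$. The pairwise-coupled kernels in Guan et al. [2023] are
$$f(\cdot|x,u,z)=\rho\sum_{\tilde x}\mu(\tilde x)f_1(\cdot|x,u,\tilde x)+(1-\rho)\sum_y\nu(y)f_2(\cdot|x,u,y),$$
and similarly for $g$. The parameter $\beta=(f_1,f_2,g_1,g_2)$ ranges over a product of simplices $\Omega$.

**Corollary 1.** *Fix a Lipschitz reward and a full-support $z_0$. Suppose that*
$$|\mathcal X|(|\mathcal U|-3)>|\mathcal Y|-4,\qquad|\mathcal Y|(|\mathcal V|-3)>|\mathcal X|-4 .$$
*For Lebesgue-almost every $\beta\in\Omega$, the game with kernels $\beta$ and no action errors satisfies all conclusions of Theorems 2 and 3.*

*Proof.* Interior parameters satisfy Assumptions 1 and 2, with $Q>0$. Assumption 3 fails for Blue only if some $(z,\xi)\in\mathcal Z\times\Xi$ satisfies
$$\langle f(\cdot|x,u,z)-f(\cdot|x,u^0,z),\xi\rangle=0\qquad\text{for all }x\text{ and all }u\ne u^0,$$
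where $u^0$ is a fixed action. For fixed $(z,\xi)$, these are $|\mathcal X|(|\mathcal U|-1)$ independent affine conditions on $\beta$, because each involves its own block of parameters. The pairs $(z,\xi)$ have dimension $2|\mathcal X|+|\mathcal Y|-4$, which is smaller by hypothesis. So the failing parameters form a semialgebraic set of positive codimension. The same holds for Red.

By Lemma 3 and Fubini's theorem, there are $\theta_n\to(0,0)$ that are tame for almost every $\beta$. Adding errors at rates $\theta_n$ defines an injective affine map $\Psi_n:\Omega\to\Omega$. The game $\Psi_n\beta$ without errors is exactly the game $\beta$ at rates $\theta_n$. The conclusions therefore hold almost everywhere on $\Psi_n\Omega$. These images cover the interior of $\Omega$, because $\Psi_n$ tends to the identity. ∎

## 6 Examples

All examples satisfy Assumptions 1–3 with positive kernels. They use $N_1=N_2$ and the average evaluation.

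### 6.1 The Horizon Dependence Is Sharp

Both teams have states $\{0,1\}$ and actions $\pm1$. A Red agent with action $v$ moves to state $1$ with probability $1/2+v/10$, and Red has no influence on Blue or on the reward. Write $m=\mu(1)$ and put
$$f(1|x,u,z)=\varphi(m)+u/10,\qquad r(z)=-|m-0.69|.$$
Here $\varphi=0.2$ on $[0,0.69]$, $\varphi=0.7$ on $[0.7,1]$, and $\varphi$ is linear in between.

Let $\gamma=(1-a)/10$ and $m^*=0.7-\gamma/49$, so that $\varphi(m^*)+\gamma=m^*$. Blue can hold the mean field at $m^*$, but it cannot recover from any lower value.

**Proposition 2.** *There are $c,C>0$ such that the following hold for large $N$, for each of the three finite-population values $J^N_T$.*

*(a) If $\mu_0(1)=0.7$, then every $\theta$ is tame, all three long-run values equal $v=0.69-m^*$, and*
$$J^N_T\le v-c\min\Big\{1,\sqrt{\log T/N}\Big\}\qquad\text{for all }T\ge N.$$

*(b) If $\mu_0(1)=m^*$ and $\mathcal M_0(1)\le m^*$, then $J^N_T\le\underline J^\infty_T-c$ whenever $C\log N\le T\le e^{N/100}$.*

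*Proof.* See Appendix C. ∎

Part (a) shows that the population term in Theorem 2(b) is optimal, and that the limits $N\to\infty$ and $T\to\infty$ need not commute. Part (b) shows that at exceptional rates, the approximation can already fail at horizon $C\log N$.

### 6.2 An Exceptional Game without a Long-Run Value

Keep Red as above and give Blue three states. Choose affine coordinates $(p,q)$ on $\mathcal P(\mathcal X)$ in which $[-4,4]^2$ lies in the interior. Let $\operatorname{cl}$ denote clipping to $[0,1]$, and let $\chi(p)=1-|2p-1|$ be the tent map.

Blue's actions are the vectors $(0,0)$, $(1,1)$ and $(-1,1)$, with mean $\bar u$. The vector $f(\cdot|x,u,z)$ has coordinates
$$\big(\chi(\operatorname{cl}p),\ \operatorname{cl}(2q)\big)+2u-\bar u .$$
The reward is $\operatorname{cl}p-q$, and the game starts at $(p_0,0)$ with $p_0\in[0,1]$.

**Proposition 3.** *For a suitable $p_0$, the coordinator values do not converge when $a=1/2$.*

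*Proof.* At $a=1/2$, every reachable point satisfies
$$q_{t+1}\ge\operatorname{cl}(2q_t)+|p_{t+1}-\chi(\operatorname{cl}p_t)| .$$
Since $\chi$ is 2-Lipschitz with values in $[0,1]$, induction gives $|\operatorname{cl}p_t-\chi^t(p_0)|\le q_t$. So the reward at time $t$ is at most $\chi^t(p_0)$, with equality if Blue always uses action $(0,0)$. Each coordinator value is therefore $T^{-1}\sum_{t<T}\chi^t(p_0)$.

Both halves of $[0,1]$ are mapped onto $[0,1]$. Hence some orbit visits them alternately in blocks of lengths $1!,2!,3!,\dots$. Within a block, the distance to that half's fixed point, $0$ or $2/3$, doubles at each step, so these distances sum to at most one. The averages thus have both $0$ and $2/3$ as limit points. ∎

Deleting the term $2u-\bar u$ produces divergence at all error rates. So Assumption 3 cannot simply be dropped.

### 6.3 The Three Long-Run Values Differ

Both teams have states $\{0,1\}$ and actions $\pm1$. An agent of either team with action $u$ moves to state $1$ with probability $\varphi(z)+u/10$. Write $m=\mu(1)$ and $n=\nu(1)$, and start from $m=n=0.3$.

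Choose a Lipschitz $\varphi:\mathcal Z\to[0.3,0.7]$ that equals $0.3$ when $m=n\le0.4$, and equals $0.7$ when $m\ge0.6$ or $|m-n|\ge0.05$. Let $r=\operatorname{cl}(5m-2)+|m-n|$.

**Proposition 4.** *If $b<a<1/2$ and $\gamma=(1-a)/10$, then $\underline v=0$, $v^{\rm feint}=1$ and $v^{\rm mix}=1+\gamma$.*

*Proof.* Red's reachable interval contains Blue's. In the sequential game Red copies Blue, which keeps $m=n\le0.4$ and the nonnegative reward at zero.

If Blue selects an endpoint of its interval by a fair coin, then $\mathbb E|m-n|\ge\gamma$, and $|m-n|\ge\gamma>0.05$ with probability at least $1/2$. From the step after that event, $m\ge0.6$ forever. Hence $v^{\rm mix}\ge1+\gamma$. Also $v^{\rm feint}\ge1$, since at most two attempts are needed on average.

For the upper bounds, Red selects the midpoint in the mixed game and copies the announcement in the feint game. ∎

In this game, Theorem 3 says that the value under mean-field sharing tends to $0$ at moderate horizons and to $1$ at superpolynomial, subexponential ones.

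## 7 Conclusion

For controllable, connected dynamics and almost all error rates, the coordinator games have long-run values. These values describe finite teams over horizons far beyond $\log N$, however strong the coupling.

Several questions remain open. We do not determine the limit under mean-field sharing for polynomial horizons of order $N/\log N$ or more, or any limit at exponential horizons. We do not know whether the exponent $1/(d+1)$ is optimal. The exceptional set may depend on the reward and the initial condition, and the constant $C_\theta$ is not explicit.

## Appendix A: Proof of Lemma 2

The inclusion follows from Lemma 1 and convexity.

Let $\omega_i$ collect the independent uniform variables that generate Blue agent $i$'s actions and transitions. Write $H_t=(Z_0,\dots,Z_t)$. The state $X_{i,t}$ is a function of $\omega_i$ and $H_{t-1}$.

The $\omega_i$ are independent, and each $Z_t$ takes at most $N^C$ values. In terms of mutual information,
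$$\sum_iI(\omega_i;H_n)\le I(\omega_1,\dots,\omega_{N_1};H_n)\le Cn\log N .$$
By the chain rule, data processing and Pinsker's inequality,
$$I(\omega_i;H_n)\ge\sum_{t=1}^nI(X_{i,t};Z_t\,|\,H_{t-1})\ge2\sum_{t=1}^n\mathbb E\big\|\mathbb P(X_{i,t}=\cdot\,|H_t)-\mathbb P(X_{i,t}=\cdot\,|H_{t-1})\big\|^2 .$$
The averages over $i$ of the two conditional laws are $\mathcal M_t$ and $\bar\mu_t$. Average the last display over $i$ and use convexity of the squared norm. ∎

## Appendix B: Proof of Theorem 3(b)

Choose $\tau$ with $\theta\in[\tau,1-\tau]^2$, and fix $\epsilon\le\tau/6$. Let $\vartheta$ be either $\theta^{\epsilon}$ or $\theta^{-2\epsilon}$. In this appendix, $c'$, $O(\cdot)$ and $o(1)$ may depend on $\epsilon$, while $C$ does not. Note that $Te^{-c'N}\to0$ for every $c'>0$.

### B.1 The Finite Game with Feints

Add announcements and feints to $\Gamma_\epsilon(\vartheta)$, allowing feints at every step at a cost $\Lambda\ge1$ each. This *$\Lambda$-game* is a finite stochastic game, so it has a uniform value $W_\Lambda(s)$. These values are nonincreasing in $\Lambda$ and at least $-R$. Let $W=\lim_{\Lambda\to\infty}W_\Lambda$.

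Let $\hat W(\vartheta)$ be the largest number $\gamma$ such that Blue can keep $W(s_t)\ge\gamma$ for all $t$ in the *sequential* version, starting from $z_0$. This is a safety game on a finite graph. Blue therefore has a positional strategy that keeps $W(s_t)\ge\hat W(\vartheta)$. Red can force $W(s_t)\le\hat W(\vartheta)$ at some time $t\le|G|$.

**Lemma 6.** *There is $k$ such that, for all large $\Lambda$ and all $n\ge\Lambda^k$, the $n$-step average value $V_n$ of the $\Lambda$-game satisfies $V_n\ge W-3\epsilon$.*

*Proof.* Let $U_\lambda$ be the normalized value with discount factor $1-\lambda$. It is the unique solution of Shapley's equation. Hence it is semialgebraic in $(\lambda,\Lambda)$, as in Bewley and Kohlberg [1976], and it tends to $W_\Lambda$ as $\lambda\to0$.

Let $\lambda_0(\Lambda)$ be the supremum of those $\lambda'\le1$ for which, on $(0,\lambda')$, every coordinate of $U_\lambda$ is monotone and within $\epsilon/|G|$ of its limit. This is a positive semialgebraic function. So $\lambda_0(\Lambda)>\Lambda^{-j}$ for some $j$ and all large $\Lambda$.

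We follow Neyman [2003]. The Shapley operator with $\lambda=1/n$ contracts by the factor $1-1/n$, sends $V_{n-1}$ to $V_n$, and fixes $U_{1/n}$. Since $V_1=U_1$, induction gives
$$\|V_n-U_{1/n}\|\le\frac1n\sum_{i<n}i\,\|U_{1/i}-U_{1/(i+1)}\| .$$
The terms with $i\le\Lambda^j$ contribute $O(\Lambda^{2j+1}/n)$. By monotonicity, the others contribute at most $\epsilon$. Take $k=2j+2$ and use $W_\Lambda\ge W$. ∎

### B.2 Red's Reply

We claim that
$$\max\big\{J_T^{\infty,\rm feint}(\vartheta^{-\epsilon}),\ J_T^{N,\rm mf}(\vartheta^{-\epsilon})\big\}\le\hat W(\vartheta)+C\epsilon+o(1). \tag{5}$$

Fix $\Lambda$ with $W_\Lambda\le W+\epsilon$, and fix a Blue team strategy. Red maintains a shadow play of the $\Lambda$-game. It takes $[\bar\mu_{t+1}]$ as Blue's announcement, where $\bar\mu_{t+1}$ is the forecast of Lemma 2. If $\|\mathcal M_{t+1}-\bar\mu_{t+1}\|<\delta$, it records that Blue kept its word. Otherwise it records a feint to $[\mathcal M_{t+1}]$. Red aims at its own shadow move with a common local policy.

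The proof of Proposition 1(b) applies to steps without a feint. The proof of Proposition 1(a), with the teams exchanged, applies to feints. Hence all moves are legal and (3) holds throughout, except with probability $O(Te^{-c'N})$.

Red first forces $W(s_t)\le\hat W(\vartheta)$. By Lemma 2, a feint interrupts these at most $|G|$ steps with probability $O(\log N/N)$. Red then uses a uniformly $\epsilon$-optimal strategy of the $\Lambda$-game. The expected shadow payoff, without penalties, is at most
$$\hat W(\vartheta)+2\epsilon+\frac{\Lambda}{T}\,\mathbb E[\text{number of feints}]+o(1).$$
By Lemma 2, the third term is $O(\log N/N)$.

This reply uses common randomness. Against a fixed Blue strategy, some realization of that randomness does at least as well for Red. This proves (5) for the finite population.

In the coordinator game, use Blue's actual announcements and feints. The same argument applies once $\log T\ge\max\{\Lambda,|G|\}$.

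### B.3 Creating Secret Bits

**Lemma 7.** *Suppose $Q>0$, and let $\phi$ be a stationary identical policy with $\phi\ge\epsilon/|\mathcal U|$. Under mean-field sharing, Blue can create common bits at a cost of $O(N^6)$ steps each, with at most one agent departing from $\phi$ at any step. For a protocol of at most $T$ steps, the process agrees, except with probability $O(Te^{-c'N})$, with one in which the bits are independent and uniform, and independent of Red's information and the final joint state.*

*Proof.* **Broadcasting one bit.** Fix $\xi\in\Xi$. To send the bit $1$, an agent spends $2N^3$ steps choosing the action that maximizes $\langle f_a(\cdot|x,u,Z_t),\xi\rangle$ at its state $x$. To send $0$, it uses $-\xi$. Everyone can compute
$$Y_t=N_1\big\langle\mathcal M_{t+1}-\mathcal M_tF_a(Z_t,\phi(\cdot|\cdot,Z_t)),\ \xi\big\rangle .$$

Suppose the bit is $1$. Given the full past up to time $t$, the mean of $Y_t$ is at least $\epsilon(1-a)k_x(Z_t,\xi)\ge0$, where $x$ is the sender's state and $k_x$ is defined in (1).

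Now condition on the past up to time $t-1$ and on the next states of all other agents. This determines $Z_t$ up to $1/N$. For large $N$, some state $x$ therefore has $k_x(Z_t,\xi)\ge c'$ wherever the sender lands. The sender lands at $x$ with probability at least $a\min Q$. So the mean of $Y_t$, given the past up to $t-1$, is bounded below by a positive constant.

Sum $Y_t$ over every second step of the block. Since $|Y_t|\le N_1$, Azuma's inequality shows that the sum is positive except with probability $e^{-c'N}$. The case of the bit $0$ is symmetric. We may thus work with the ideal process in which the agents receive every broadcast correctly.

**A key for agents $1$ and $j$.** In one *trial*, everyone follows $\phi$ for three steps, ending at times $t,t+1,t+2$. Agents $1$ and $j$ then broadcast their states at times $t$ and $t+2$. Every other agent broadcasts its state at time $t+1$. Together with $\mathcal M_{t+1}$, this reveals the unordered pair $\{X_{1,t+1},X_{j,t+1}\}$.

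The trial succeeds if the two agents coincide at $t$ and $t+2$ and differ at $t+1$. Success is publicly recognizable and has conditional probability at least $(a\min Q)^6$. On success, both agents know which of them occupied the earlier state in a fixed order on $\mathcal X$. This bit is their key.

**A common bit.** Agent $1$ draws a fair bit. For each $j\ne1$, the team runs $N$ trials. Agent $1$ then broadcasts the sum modulo two of its bit and the key from the first successful trial, or zero if there is none. All agents learn the bit except with probability $O(e^{-c'N})$. There are $O(N^2)$ trials, each with $O(N)$ broadcast bits, so the cost is $O(N^6)$ steps.

**Secrecy.** Flip one of agent $1$'s drawn bits. For each $j$, also exchange the two agents' middle states in the trial used for that bit. In such a trial the agents use the same transition matrices and have the same endpoints, so the product of transition probabilities is unchanged.

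This involution preserves all EDs, all broadcasts, Red's variables, the other drawn bits and the final joint state. Conditional on all of these, the drawn bit is therefore uniform. ∎

### B.4 Blue's Strategy

We claim that
$$\min\big\{J_T^{\infty,\rm feint}(\vartheta^{\epsilon}),\ J_T^{N,\rm mf}(\vartheta^{2\epsilon})\big\}\ge\hat W(\vartheta)-C\epsilon-o(1). \tag{6}$$

In the coordinator game, Blue transfers its safety strategy for $\lceil\log T\rceil$ steps, as in Proposition 1(a). It then transfers an optimal strategy for the remaining steps of the $\Lambda$-game with $\Lambda=\lceil\log T\rceil$, making the same announcements and feints. Lemma 6 gives the claim.

In the finite population, Blue voluntarily raises its error rate by $\epsilon$. Its local policies then give each action probability at least $\epsilon/|\mathcal U|$. Proposition 1(a) still applies, because Red's reachable sets at $\vartheta^{2\epsilon}$ are contained in those at $\vartheta^\epsilon$.

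**Preparation.** Blue follows the transferred safety policy while creating $\lfloor T/N^8\rfloor$ strings of $N$ secret bits. By Lemma 7, this takes $O(T/N)$ steps. One deviating agent moves the mean ED by at most $1/N$, which only changes the constant in the failure probability. With probability $1-o(1)$, the shadow state at the end of this phase satisfies $W(s)\ge\hat W(\vartheta)$.

**Play.** Put $\Lambda=N^9$. For the remaining steps, Blue uses a backward-induction optimal strategy of the $\Lambda$-game, with pure announcements that it need not actually make. Since $T$ is superpolynomial in $N$, Lemma 6 shows that this strategy earns at least $W(s)-3\epsilon$ per step.

Its penalized payoff is also at least $-R$ per step, because Blue could avoid all feints. So its expected number of feints is at most $2RT/\Lambda$, whatever Red does.

This strategy can be implemented with one secret uniform variable $\zeta\in[0,1]$ per feint. Maintain an interval $I$, initially $[0,1]$. At each step, divide $I$ in proportion to the probabilities of Blue's options. Play the option whose piece contains $\zeta$, and replace $I$ by that piece. After a feint, restart with a fresh variable. Given the play so far, $\zeta$ is uniform on $I$, so the options have the correct law.

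By Markov's inequality, the stock of $\lfloor T/N^8\rfloor$ variables runs out with probability $O(1/N)$.

Finally, each variable must be truncated to $N$ bits. Fix all other randomness. Until the next feint, the play does not depend on $\zeta$, so at most $O(T)$ cut points can occur. Truncation therefore changes a decision with probability $O(T2^{-N})$ per variable, which is $o(1)$ in total. Proposition 1(a) now gives (6).

### B.5 Completion of the Proof

Apply (6) for the finite population and (5) for the coordinator game, with $\vartheta=\theta^{-2\epsilon}$. Then apply (5) for the finite population and (6) for the coordinator game, with $\vartheta=\theta^\epsilon$. We obtain
$$v^{\rm feint}(\theta^{-3\epsilon})-C\epsilon\ \le\ \liminf J_T^{N,\rm mf}(\theta)\ \le\ \limsup J_T^{N,\rm mf}(\theta)\ \le\ v^{\rm feint}(\theta^{2\epsilon})+C\epsilon .$$
The same upper bound holds for $\limsup J_T^{\infty,\rm feint}(\theta)$. Let $\epsilon\to0$ and use regularity. ∎

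## Appendix C: Proof of Proposition 2

**The coordinator game.** If $m\le\max\{0.4,\,m^*-h\}$ with $h\ge0$, then
$$\varphi(m)+\gamma\le\max\{0.3,\ m^*-50h\}. \tag{7}$$

Blue can move from $0.7$ to $m^*$ and stay there, earning $v=0.69-m^*\in(-0.01,0)$ per step. It earns more only below $m^*$, and then by at most the deficit $m^*-m$. By (7), a deficit grows by a factor of at least $50$ per step until $m\le0.3$, and that region is absorbing. The total excess reward is therefore bounded.

Since Red is irrelevant, all three long-run values equal $v$. This is affine in $a$, so every $\theta$ is tame.

**Falling below $m^*$.** Write $m_t=\mathcal M_t(1)$ and $\ell=\lceil\log_2N\rceil$. Call a time *low* if $m_t\le0.4$. Under any strategy, given the past, $Nm_{t+1}$ is stochastically dominated by $\mathrm{Bin}(N,\varphi(m_t)+\gamma)$.

By (7) and Hoeffding's inequality, $m_t\le\max\{0.4,m^*-h\}$ implies $m_{t+1}\le\max\{0.4,m^*-2h\}$, except with probability $e^{-2Nh^2}+e^{-N/50}$. Iterating with $h=2^jN^{-1/2}$ gives the following for large $N$.

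**(F)** If $m_{t+1}\le m^*-N^{-1/2}$, then with conditional probability at least $1/2$, all times from $t+\ell$ to $t+e^{N/100}$ are low.

**Part (a).** Put
$$M=\big\lfloor\min\{\sqrt T,e^{N/100}\}\big\rfloor,\qquad\eta=c_1\sqrt{\log M/N},$$
where $c_1\le1/100$ is a small absolute constant. Call a time $t$ *near* if $0.4<m_t\le m^*+\eta$. Call a near time *fatal* if all times in $[t+\ell,t+M]$ are low.

At a near time, $\varphi(m_t)+\gamma\le m^*+50\eta$. Since $N\eta^2\to\infty$, the standard lower bound for binomial tails gives $m_{t+1}\le m^*-\eta$ with probability at least $e^{-CN\eta^2}=M^{-Cc_1^2}$, where $C$ is absolute. For small $c_1$, (F) shows that a near time is fatal with conditional probability at least $M^{-1/2}$.

Fatal times are not low. So two fatal times whose intervals overlap are less than $\ell$ apart, and each time lies in at most $\ell$ such intervals. Let $n_{\rm low}$ and $n_{\rm near}$ be the expected numbers of low and near times before $T$. Then
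$$\ell\,n_{\rm low}\ge(M-\ell)M^{-1/2}(n_{\rm near}-M).$$
For large $N$, this implies $n_{\rm near}\le n_{\rm low}+M$.

The quantity $r-v+\eta$ is at most $0.02$ at near times, at most $-0.27$ at low times, and negative at all other times. Hence
$$J^N_T\le v-\eta+M/T\le v-\eta/2 .$$
Since $\eta\ge c\min\{1,\sqrt{\log T/N}\}$, this proves (a).

**Part (b).** Call a time $t<T$ *critical* if $0.4<m_t\le m^*$. Time zero is critical. By the central limit theorem and (F), after any critical time $t$, all times in $[t+\ell,T)$ are low with conditional probability at least some constant $p>0$.

On any path, this can happen for at most $\ell$ critical times. So the expected number of critical times is at most $\ell/p$. The expected number of low times is at least $p(T-\ell)$.

The reward exceeds $v$ only at critical times, and then by at most $0.01$. At low times it is at most $v-0.28$. Thus $J_T^N\le v-c$ for $T\ge C\log N$, whereas the coordinator earns $v$ by staying at $m^*$. ∎
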